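# Online Optimization with Noisy Gradients: A Pointwise Riemannian Condition Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the losses, and the second moments of their noisy gradients, are controlled only by a Riemannian metric $g$. Antonakopoulos, Belmega and Mertikopoulos obtained $O(\sqrt T)$ regret in this model from a regularizer $h$ whose Bregman divergence dominates the metric, with modulus $K$, at every *pair* of points. We show that the *pointwise* inequality $\nabla^2h\succeq\kappa g$ is enough, with no self-concordance or other regularity of the Hessian. In dimension $d$, the factor $1/K$ in their bound can be replaced by $\min\{1/K,\tilde O(d)/\kappa\}$, even when $K=0$. This is optimal up to logarithms for all $d$, $K$ and $\kappa$. Randomization is necessary: deterministic policies can be forced to incur $\Omega(T^{2/3})$ regret in one dimension. For the Poincaré metric, the dependence on the comparator's distance to the singular boundary drops from polynomial to logarithmic.

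## 1 Introduction

Losses such as the Poisson log-likelihood have gradients that blow up near the boundary of their domain. Antonakopoulos, Belmega and Mertikopoulos [2] proposed measuring these gradients in a Riemannian metric that blows up at the same rate. Their main theorem gives online mirror descent (OMD) an $O(\sqrt T)$ regret bound when the feedback is unbiased and has bounded second moment in this metric.

The theorem needs a regularizer whose Bregman divergence satisfies $D(x',x)\ge\frac K2\|x'-x\|_x^2$ for all $x,x'$. This applies the norm at $x$ to arbitrarily long displacements, which is most restrictive where the metric is singular. For example, the Poincaré metric is the Hessian of the Burg entropy, yet this pair fails the inequality for every $K>0$. This leads to our question: *is it enough to match the regularizer to the metric at each point separately, and at what cost?*

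**Our approach and contributions.** We settle the question, up to logarithmic factors, for the noisy feedback model of [2, Theorem 1(b)].

1. The pointwise condition gives a bound of the same form as in [2], against all comparators and on possibly unbounded domains (Theorem 1).
2. The better of the two bounds is min-max optimal for every dimension and every pair of moduli (Theorem 2).
3. No deterministic policy has this guarantee (Theorem 3). In particular, it cannot be obtained from OMD by changing the regularizer, adapting the step-size or clipping.

The main tool splits any distribution over comparators into polylogarithmically many pieces. Apart from a negligible remainder, each piece has a point next to its mean where the metric is controlled by the piece's inverse covariance. The learner queries these points and the chords between them. The resulting policy is explicit, but it is not computationally efficient.

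**Related work.** Relative continuity was introduced by Lu [11]. Zhou et al. [13] used it to generalize the regret analysis of [2], and Antonakopoulos and Mertikopoulos [3] developed adaptive step-sizes for it. The condition used in [3, 13] is $\langle v,x-x'\rangle\le G\sqrt{2D(x',x)}$ for all $x'$. Requiring this of every $v$ in the Riemannian dual ball gives back the two-point condition of [2].

Hessian norms are classical when the regularizer is self-concordant and the gradient estimates are almost surely bounded [1]. We assume neither. For relatively smooth problems, Dragomir et al. [8] measure variance through the Hessian at an intermediate point of the step. Hendrikx [9] recovers the pointwise Hessian variance at the optimum in the limit of small steps. We know of no earlier $\tilde O(\sqrt T)$ regret bound under a pointwise second-moment condition for general regularizers.

Our policy borrows several devices: multi-scale exponential weights with a correction term [6, 7], optimistic bonuses [4], their combination with clipping [12], and log-determinant potentials over distributions [10, 14]. Bounding a Hessian at a contact point is the usual maximum-principle argument. The lower bounds hide the signal in rare events, as in heavy-tailed bandits [5].

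## 2 Problem setup

Let $\mathcal X\subseteq\mathbb R^d$ be convex, and let $g$ be a continuous field of positive-definite matrices on $\mathcal X$. Write $\|z\|_x^2=z^\top g(x)z$ and $\|v\|_{x,*}^2=v^\top g(x)^{-1}v$. Round $t=1,\dots,T$ proceeds as follows.

1. The environment selects a convex $f_t:\mathcal X\to\mathbb R$, differentiable on the relative interior $\operatorname{ri}\mathcal X$. This choice may depend on all earlier rounds.
2. The learner draws $X_t\in\mathcal X$ without seeing $f_t$ and pays $f_t(X_t)$.
3. The learner observes one vector $v_t$ and nothing else.

As in [2], the losses are Riemann–Lipschitz and the feedback has a bounded second moment:
$$\|\nabla f_t(x)\|_{x,*}\le M\ \text{ on }\operatorname{ri}\mathcal X,\qquad \mathbb E[v_t\mid\mathcal F_t]=\nabla f_t(X_t),\qquad \mathbb E\big[\|v_t\|_{X_t,*}^2\mid\mathcal F_t\big]\le M^2. \tag{1}$$
Here $\mathcal F_t$ contains everything generated before $v_t$. The learner knows $M$ and $T$. The regret against a fixed $x\in\mathcal X$ is
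$$\operatorname{Reg}_x(T)=\sum_{t=1}^T[f_t(X_t)-f_t(x)].$$

**A note on notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed Euclidean ball, and $\Lambda=\log(2dT)$. The constant $C$ and those hidden in $O(\cdot)$ are universal. An unsubscripted $f$ is any loss satisfying (1).

## 3 Pointwise strong convexity

A *regularizer* is a convex function $h:\mathcal X\to[0,\infty)$ that has bounded sublevel sets and vanishes at some point $x_c$.

**Definition 1.** A regularizer has *pointwise modulus* $\kappa>0$ if, for all $x\in\operatorname{ri}\mathcal X$ and all $z$ parallel to $\mathcal X$,
$$\liminf_{s\to0}\frac{h(x+sz)+h(x-sz)-2h(x)}{s^2}\ge\kappa\|z\|_x^2. \tag{PSC}$$

For twice differentiable $h$, this says $\nabla^2h\succeq\kappa g$.

We say that $h$ has *global modulus* $K>0$ if it meets the requirements of [2]: it is lower semicontinuous, admits a continuous subgradient selection $\nabla h$, and satisfies
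$$D(x',x):=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\ge\tfrac K2\|x'-x\|_x^2 \tag{GSC}$$
for all $x'\in\mathcal X$ and $x\in\operatorname{dom}\partial h$. We set $K=0$ when this is not assumed.

Any regularizer of [2] fits our normalization once it is replaced by $D(\cdot,x_c)$. Adding (GSC) at $x'=x\pm sz$ shows that one can always take $\kappa\ge K$. In this notation, the guarantee of [2, Theorem 1(b)] for OMD with step-size $\alpha/\sqrt T$ is
$$\mathbb E\operatorname{Reg}_x(T)\le\Big[\frac{h(x)}\alpha+\frac{\alpha M^2}{2K}\Big]\sqrt T. \tag{2}$$

**Example 1** (Poincaré metric). Let $\mathcal X=(0,1]^d$ and $g(x)=\operatorname{diag}(x_i^{-2})$. The Burg entropy $h(x)=\sum_i(x_i-1-\log x_i)$ has pointwise modulus $1$.

Every regularizer with a global modulus grows much faster. For $d=1$, (GSC) gives
$$\frac{d}{dx}\,\frac{h(1)-h(x)}{1-x}=\frac{D(1,x)}{(1-x)^2}\ge\frac K{2x^2},$$
so $h(x)\ge K/(2x)-c_h$ near $0$, for a constant $c_h$. Thus (2) is at best of order $M\sqrt{T/x}$ as $x\to0$. Theorem 1 will give $\tilde O(M\sqrt{T\log(1/x)})$.

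## 4 Algorithm

We describe the policy for $M=\kappa=1$; Appendix C gives the rescaling. After passing to the affine hull, we may assume that $\mathcal X$ has nonempty interior.

### 4.1 Experts and chords

Let $S_H=\{x\in\mathcal X:h(x)\le H\}$. The set $S_1$ is bounded and has nonempty interior. By John's theorem, we may choose affine coordinates in which $\mathbb B(0,3)\subseteq\operatorname{cl}S_1\subseteq\mathbb B(0,3d)$. If $H\ge1$ and $x\in S_H$, then $x_c+(x-x_c)/H\in S_1$. Hence
$$S_H\subseteq\mathbb B(0,9dH)\qquad(H\ge1). \tag{3}$$

One gradient query suffices to compare the losses at two points. For $\tau>0$, put
$$w(s)=\tau+\min\{s,1-s\},\qquad Z_\tau=\int_0^1\frac{ds}{w(s)}=2\log\Big(1+\frac1{2\tau}\Big).$$
A *chord query* from $x$ to $x'$ draws $s\in[0,1]$ with density $1/(Z_\tau w(s))$ and plays $x_s=x+s(x'-x)$. On receiving $v$, it returns $\hat\Delta=Z_\tau w(s)\langle v,x'-x\rangle$.

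**Lemma 1.** *If $x_s\in\operatorname{int}S_H$ for all $s\in[-\tau,1+\tau]$, then*
$$\mathbb E\hat\Delta=f(x')-f(x),\qquad\mathbb E\hat\Delta^2\le2Z_\tau H,\qquad\mathbb Ef(x_s)\le\tfrac12[f(x)+f(x')].$$
*In particular, $|f(x')-f(x)|\le\sqrt{2Z_\tau H}$.*

We fix the constants
$$L=\lceil\log_2T\rceil,\quad J=L+4,\quad\varepsilon=\frac1{8J},\quad R=18dT,\quad\delta=\frac1{2RT},$$
$$\sigma=\frac\delta{8T^2},\quad\tau=\frac\delta{8R},\quad\beta=\frac{\varepsilon}{2+4d\log(R/\sigma)},\quad B=2Z_\tau+40J.$$

The *levels* are $H=1,2,4,\dots,2^L$. Each satisfies $H<2T$, so $S_H\subseteq\mathbb B(0,R)$. A point $x$ is *$r$-deep at level $H$* if $\mathbb B(x,r)\subseteq\operatorname{int}S_H$. Let $U_H$ consist of the points of $(\delta/d)\mathbb Z^d$ that are $\delta$-deep at level $H$.

The *experts* are the elements of the disjoint union $U$ of the sets $U_H$. We write $H_u$ for the level of $u$. Their number $N$ satisfies $\log N=O(d\Lambda)$.

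### 4.2 Splitting a distribution

Fix a level $H$. Put $\lambda=2H/\varepsilon$ and $\mathcal C=\operatorname{conv}U_H+\mathbb B(0,\delta)$, a compact convex subset of $\operatorname{int}S_H$. Define
$$h^*(y)=\max_{x\in\mathcal C}\{\langle y,x\rangle-h(x)\},\qquad\chi(y)=\sqrt{H^2+\sigma^2|y|^2}-H,$$
$$\psi(A)=\operatorname{tr}(\sigma^2A)-\log\det(\sigma^2A)-d\ge0.$$
By (PSC), $h$ is strictly convex on $\mathcal C$, so $h^*$ is differentiable. For $\omega=(y,m,A)$ with $y,m\in\mathbb R^d$ and $A\succ0$, and for $u\in U_H$, let
$$\phi_\omega(u)=\frac{\langle y,u\rangle-h^*(y)+\chi(y)}\lambda-\beta\big[(u-m)^\top A(u-m)+\psi(A)\big]. \tag{4}$$
Optimizing $y$ will locate a point where the metric is small. Moving $m$ will absorb a gradient of any size.

Each level has two *slots* of each rank $j=0,\dots,J$.

- A slot $k$ of rank $j<J$ is *free*. It carries a parameter $\omega_k=(y_k,m_k,A_k)$ and has score $s_k(u)=\phi_{\omega_k}(u)-j/J$.
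- The two slots of rank $J$ are *frozen* and have constant score $-1$.

There are $n=2(J+1)(L+1)$ slots in all. We write $H_k$ for the level of slot $k$, and $\theta$ for the list of all parameters.

The *leaders* at $u$ are the two slots of level $H_u$ with the highest scores $s_{(1)}(u)\ge s_{(2)}(u)$, with ties broken by a fixed order. Set
$$F_\theta(u)=\log\big(e^{s_{(1)}(u)}+e^{s_{(2)}(u)}\big),\qquad r_k(u)=\begin{cases}e^{s_k(u)-F_\theta(u)}&\text{if $k$ is a leader at $u$,}\\0&\text{otherwise.}\end{cases}$$
The shares $r_k(u)$ sum to one over $k$. A distribution $p$ on $U$ therefore splits into pieces of mass $\pi_k=\sum_up(u)r_k(u)$. We call $\theta$ *optimal for $p$* if it maximizes $\sum_{u\in U_H}p(u)F_\theta(u)$ at every level $H$.

**Proposition 1.** *Every $p$ has an optimal $\theta$, and every optimal $\theta$ has the following properties.*

*a) Each frozen slot has $\pi_k\le2^{-J}$.*

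*b) For each free slot with $\pi_k>0$, the point $x_k=\nabla h^*(y_k)$ is $\delta/2$-deep at level $H_k$, and*
$$|x_k-m_k|\le\sigma,\qquad g(x_k)\preceq80JH_kA_k. \tag{5}$$

### 4.3 The policy

Set
$$P=\frac2\beta+\log(2TN)+2=O(d\Lambda^2),\qquad Q=616nB=O(\Lambda^3),\qquad\eta=\sqrt{\frac P{QT}},\qquad\gamma=\frac{\beta^2\eta}{32T^2}.$$
If $T<6P$, the policy always plays the origin. From now on assume $T\ge6P$, that is, $6Q\eta^2\le1$.

Write $\eta_u=\eta/H_u$ and $\eta_k=\eta/H_k$. To *update with reward* $\rho:U\to\mathbb R$ means to replace $p$ by
$$p^+(u)=p(u)\exp\big(\min\{\eta_u\rho(u),1\}-\eta_u\nu\big), \tag{6}$$
where $\nu$ is the unique real number making $p^+$ a distribution.

Initially $\theta$ is arbitrary and $p(u)=1/(NH_u)$, with the remaining mass added to one expert of level $1$. Each round has four steps.

**Step 1 (refit).** Repeat the following pass, which makes no queries. Compute $\theta'$ optimal for the current $p$. With probability $\gamma$, set $\theta\leftarrow\theta'$ and go to Step 2. Otherwise, update with reward
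$$\rho(u)=\frac\gamma{1-\gamma}\cdot\frac{F_\theta(u)-F_{\theta'}(u)}{\beta\eta_u}.$$

**Step 2 (split).** Compute $r_k$ and $\pi_k$, which stay fixed for the rest of the round. Put
$$\bar H=\sum_up(u)H_u,\qquad V_k=BH_k\bar H,\qquad c=\eta B\bar H=\eta_kV_k.$$
Let $\mathcal A$ be the set of free slots with $\pi_k\ge\eta_k\sqrt{V_k}$. For $k\in\mathcal A$, take $x_k$ from Proposition 1. For all other slots, put $x_k=0$.

**Step 3 (play).** Draw slots $k,l$ independently from $\pi$ and toss a fair coin.

- On heads, play $x_k$ and receive $v$. If $k\in\mathcal A$, set $m_k\leftarrow m_k-(\eta_k/\pi_k)A_k^{-1}v$.
- On tails, make a chord query from $x_k$ to $x_l$. If $k\in\mathcal A$, set $\hat\rho(u)=2r_k(u)\hat\Delta/\pi_k$.

Whenever $\hat\rho$ has not been set, it is zero.

**Step 4 (reweight).** Update with reward $\rho(u)=\hat\rho(u)+7b(u)-Q\eta H_u$, where
$$b(u)=\sum_{k\in\mathcal A}r_k(u)\frac c{\pi_k}+\sum_{k\notin\mathcal A}r_k(u)\sqrt{V_k}.$$

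## 5 Analysis and results

### 5.1 Regret analysis

**Theorem 1.** *Assume (1), and let $h$ have pointwise modulus $\kappa$. For every $\alpha>0$, the policy of Section 4, suitably rescaled, satisfies*
$$\mathbb E\operatorname{Reg}_x(T)\le\Big[\frac{h(x)}\alpha+\frac{C\alpha M^2d\Lambda^5}{\kappa}\Big]\sqrt T\qquad\text{for all }x\in\mathcal X. \tag{7}$$

Suppose we run whichever of OMD and this policy has the smaller bound, and tune $\alpha$ to a value $H>0$. Then
$$\sup_{h(x)\le H}\mathbb E\operatorname{Reg}_x(T)=O\bigg(M\sqrt{HT\min\Big\{\frac1K,\frac{d\Lambda^5}\kappa\Big\}}\bigg). \tag{8}$$

The proof of Theorem 1 tracks, for each expert $u$, the potential
$$\Phi_u=\frac1{\eta_u}\Big[\log p(u)+\frac{F_\theta(u)}\beta\Big]-\sum_{u'}\frac{p(u')}{\eta_{u'}}. \tag{9}$$
It is bounded above, and its expected increments dominate the regret against $u$ up to small errors. Heads rounds account for the regret within a piece, and tails rounds compare different pieces.

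Re-optimizing $\theta$ outright could lower $\Phi_u$ for a given $u$. Step 1 avoids this by waiting a geometric time, during which it credits each expert with what that expert stands to lose in expectation.

### 5.2 Lower bounds

Both terms of the minimum in (8) are needed.

**Theorem 2.** *Let $T\ge d$, $0\le K\le\kappa$ and $\kappa,H,M>0$. There are $\mathcal X\subseteq\mathbb R^d$, a metric $g$, and a regularizer $h\le H$ with global modulus $K$ and pointwise modulus $\kappa$, with the following property. For every policy, some environment satisfying (1) and some $x\in\mathcal X$ give*
$$\mathbb E\operatorname{Reg}_x(T)\ge\frac M8\sqrt{\frac{HT}{1+\log d}\min\Big\{\frac1K,\frac d\kappa\Big\}}.$$
*The environment uses the same linear loss in every round.*

**Theorem 3.** *For every $T$, there are a metric on $[-1,1]$ and a regularizer $h\le3$ of pointwise modulus $1$ with the following property. For every deterministic policy, some environment satisfying (1) with $M=1$ and some $x$ give $\mathbb E\operatorname{Reg}_x(T)\ge T^{2/3}/3$.*

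On the instances of Theorem 3, our randomized policy has regret $O(\Lambda^{5/2}\sqrt T)$.

### 5.3 Applications to stochastic optimization

If $f_t=f$ for all $t$, Jensen's inequality gives $\mathbb Ef(\bar X_T)-f(x)\le\mathbb E\operatorname{Reg}_x(T)/T$ for the average $\bar X_T$ of the played points. So (7) also extends the ergodic guarantee of [2, Theorem 2] to (PSC). For the Poincaré metric, the dependence on the comparator can be removed entirely.

**Corollary 1.** *In Example 1, one policy achieves $\sup_{x\in\mathcal X}\mathbb E\operatorname{Reg}_x(T)=O(Md\Lambda^3\sqrt T)$. If $f_t=f$ for all $t$, then $\mathbb Ef(\bar X_T)-\inf f=O(Md\Lambda^3/\sqrt T)$.*

*Proof.* Let $a=(\frac12,\dots,\frac12)$ and $x'=(1-1/T)x+a/T$. Then $h(x')\le d\log(2T)$, and
$$f_t(x')-f_t(x)\le\frac{f_t(a)-f_t(x)}T\le\frac{M\|a-x\|_a}T\le\frac{M\sqrt d}T.$$
Apply (8) to $x'$ with $H=d\log(2T)$. ∎

## 6 Concluding remarks

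Under noisy Riemannian feedback, global strong convexity is not needed for $\tilde O(\sqrt T)$ regret. In the worst case it saves a factor $\sqrt d$, up to logarithms, and it lets the learner be deterministic.

Our policy maintains exponentially many weights and solves nonconvex fitting problems. Unlike OMD, it also needs a known uniform bound $M$. We leave open whether these requirements can be removed, and what the exact power of the logarithm is.

## A Chord estimates

Until the rescaling at the end of Appendix C, we take $M=\kappa=1$.

*Proof of Lemma 1.* Let $z=x'-x$ and $\varphi(s)=h(x_s)$. The distributional second derivative of the convex function $\varphi$ is a nonnegative measure. The density of its absolutely continuous part is, almost everywhere, the limit of the symmetric second difference quotients. By (PSC), this density is at least $\|z\|_{x_s}^2$. Integrating against the tent function $w$ over $[-\tau,1+\tau]$ gives
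$$\int_0^1w(s)\|z\|_{x_s}^2\,ds\le\varphi(-\tau)+\varphi(1+\tau)-2\varphi(1/2)\le2H.$$
By (1),
$$\mathbb E\hat\Delta=\int_0^1\langle\nabla f(x_s),z\rangle\,ds=f(x')-f(x),\qquad\mathbb E\hat\Delta^2\le Z_\tau\int_0^1w(s)\|z\|_{x_s}^2\,ds\le2Z_\tau H.$$
The third claim follows from convexity and $\mathbb Es=1/2$. The last follows by applying the first two to the exact gradient oracle. ∎

**Lemma A.1.** *The following hold, where $H$ is a level in (a) and (b).*

*a) Lemma 1 applies to any $x,x'$ that are $\delta/4$-deep at level $H$, so $|f(x)-f(x')|\le\sqrt{BH}$. If $x$ is $\delta/2$-deep, then $\sigma|\nabla f(x)|\le\sqrt B/T$.*

*b) For each $x\in S_H$ there is $u\in U_H$, independent of $f$, with $f(u)\le f(x)+\sqrt B/T$.*

*c) For any $x\in\mathcal X$ and $H=\max\{1,h(x)\}$, we have $f(0)-f(x)\le6\sqrt{H\log(6dH)}$.*

*Proof.* (a) We have $\tau|x'-x|\le\delta/4$, so the extended chord stays in $\operatorname{int}S_H$. If $x$ is $\delta/2$-deep, move from $x$ a distance $\delta/4$ along the gradient. Convexity gives $|\nabla f(x)|\le4\sqrt{BH}/\delta$. Now use $H<2T$ and the value of $\sigma$.

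(b) Choose a lattice point $u=(1-\delta)x+\delta z$ with $|z|\le1$. Then $\mathbb B(u,\delta)=(1-\delta)x+\delta\mathbb B(z,1)\subseteq\operatorname{int}S_H$, so $u\in U_H$. All points of $\mathbb B(z,1)$ are $\delta/4$-deep at level $1$, so (a) and convexity give $|\nabla f(z)|\le\sqrt B$. Hence
$$f(u)-f(x)\le\delta[f(z)-f(x)]\le2R\delta\sqrt B=\sqrt B/T.$$

(c) By (3), Lemma 1 applies to the chords from $0$ to $x/3$ and to $2x/3$, with $1/(9dH)$ in place of $\tau$. So $f(x/3)$ and $f(2x/3)$ are both within $2\sqrt{H\log(6dH)}$ of $f(0)$. Conclude with $f(x)\ge2f(2x/3)-f(x/3)$. ∎

## B Properties of the splitting

We work at one level $H$. For $u\in U_H$ we have $h^*(y)\ge\langle y,u\rangle+\delta|y|-H$. Also $\chi(y)\le\sigma|y|\le\delta|y|/2$. Therefore
$$\phi_\omega(u)\le\frac\varepsilon2-\frac{\delta|y|}{2\lambda}-\beta\big[(u-m)^\top A(u-m)+\psi(A)\big]\le\frac\varepsilon2. \tag{B.1}$$
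Since $h\ge0$, the reference parameter $\omega^0=(0,0,R^{-2}I)$ satisfies
$$\phi_{\omega^0}(u)\ge-\beta\,[1+2d\log(R/\sigma)]=-\varepsilon/2. \tag{B.2}$$

Because of the frozen slots, both leading scores lie in $[-1,\varepsilon/2]$. As $1+\varepsilon/2<\log3$, every $\theta$ satisfies
$$|F_\theta(u)|\le1,\qquad r_k(u)\in\{0\}\cup[\tfrac14,\tfrac34]. \tag{B.3}$$
If only the score of slot $k$ changes, by $a(u)$, then evaluating at the old leaders shows that
$$\Delta F(u)\ge\log\big(1-r_k(u)+r_k(u)e^{a(u)}\big)\ge r_k(u)a(u). \tag{B.4}$$

*Proof of Proposition 1.*

**Existence.** By (B.1), the set of $\omega$ with $\max_u\phi_\omega(u)\ge-1$ is compact. It contains $\omega^0$. A slot with parameter outside this set never leads, so resetting it to $\omega^0$ cannot lower $F$. The continuous objective therefore attains its maximum. By the measurable maximum theorem, a maximizer can be chosen measurably in $p$.

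**Part (a).** Let $E_j=\{u\in U_H:s_{(2)}(u)\le-j/J+\varepsilon/2\}$. For $j<J$, consider resetting both slots of rank $j$ to $\omega^0$. There are three effects.

- Outside $E_j$, neither slot was a leader, so $F$ does not decrease.
- By (B.1) and (B.2), no score falls by more than $\varepsilon$. The same is then true of $s_{(1)}$, $s_{(2)}$ and $F$.
- On $E_{j+1}\subseteq E_j$, the score $s_{(2)}$ rises by at least $1/J-\varepsilon$. Convexity of log-sum-exp and (B.3) give $\Delta F\ge-\varepsilon+1/(4J)=-\varepsilon+2\varepsilon$.

Optimality forces $-\varepsilon p(E_j)+2\varepsilon p(E_{j+1})\le0$. Hence $p(E_J)\le2^{-J}$. A frozen slot can lead only on $E_J$, which proves (a).

**Part (b), first-order conditions.** Drop the index $k$, and let $q=pr/\pi$ be the normalized piece, with covariance $\Sigma$. By optimality and (B.4),
$$\sum_up(u)\log\big(1-r(u)+r(u)e^{\phi_{\omega'}(u)-\phi_\omega(u)}\big)\le0\qquad\text{for all }\omega', \tag{B.5}$$
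with equality at $\omega'=\omega$. Differentiating in $m$, $A$ and $y$ gives
$$m=\mathbb E_qu,\qquad A^{-1}=\Sigma+\sigma^2I,\qquad x=\nabla h^*(y)=m+\nabla\chi(y). \tag{B.6}$$
Thus $|x-m|\le\sigma$. Moreover $\mathbb B(x,\delta/2)\subseteq\mathbb B(m,\delta)\subseteq\mathcal C$, so $x$ is $\delta/2$-deep.

The vector $y$ is a subgradient at $x$ of $h$ restricted to $\mathcal C$, where $0\le h\le H$. Hence $\sigma|y|\le\delta|y|/2\le H$, and
$$\nabla^2\chi(y)\succeq\frac{\sigma^2H^2}{(H^2+\sigma^2|y|^2)^{3/2}}I\succeq\frac{\sigma^2}{3H}I. \tag{B.7}$$

**Part (b), second-order condition.** Let $\mathcal E(\zeta)=h^*(y+\zeta)-h^*(y)-\langle\zeta,x\rangle$, and let $\mathcal E_\chi(\zeta)$ be the corresponding first-order remainder of $\chi$ at $y$. By (B.6), replacing $y$ by $y+\zeta$ changes the score by
$$a(u)=\lambda^{-1}\big[\langle\zeta,u-m\rangle-\mathcal E(\zeta)+\mathcal E_\chi(\zeta)\big].$$
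For $r$ as in (B.3) and small $|a|$, Taylor's formula gives $\log(1-r+re^a)\ge r(a+a^2/10)$. For small $\zeta$, (B.5) therefore implies $\mathbb E_qa+\operatorname{Var}_q(a)/10\le0$. Using (B.6), (B.7) and $\lambda\ge H$, we obtain
$$\mathcal E(\zeta)\ge\mathcal E_\chi(\zeta)+\frac{\zeta^\top\Sigma\zeta}{10\lambda}\ge\frac{\zeta^\top A^{-1}\zeta}{10\lambda}$$
on a ball around $0$.

Outside this ball, convexity bounds $\mathcal E(\zeta)$ below by a positive multiple of $|\zeta|$. So for all sufficiently small $z$, biconjugation gives
$$h(x+z)-h(x)-\langle y,z\rangle=\sup_\zeta\{\langle\zeta,z\rangle-\mathcal E(\zeta)\}\le\tfrac52\lambda\,z^\top Az.$$
Add this inequality for $z$ and $-z$ and apply (PSC). The result is $g(x)\preceq5\lambda A=80JHA$. ∎

## C Analysis of the policy

**Lemma C.1.** *An update with any reward $\rho$ changes the potential (9) by*
$$\Delta\Phi_u\ge\rho(u)-\eta_u\rho(u)^2-\sum_{u'}p(u')\big[\rho(u')+\eta_{u'}\rho(u')^2\big].$$

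*Proof.* Let $\xi_u=\min\{\eta_u\rho(u),1\}$. By (6), $p(u)e^{\xi_u}=p^+(u)e^{\eta_u\nu}\ge p^+(u)(1+\eta_u\nu)$. Dividing by $\eta_u$ and summing over experts shows that
$$\Delta\Phi_u=\frac{\xi_u}{\eta_u}-\nu-\sum_{u'}\frac{p^+(u')-p(u')}{\eta_{u'}}\ge\frac{\xi_u}{\eta_u}-\sum_{u'}p(u')\frac{e^{\xi_{u'}}-1}{\eta_{u'}}.$$
For every real $a$, we have $\min\{a,1\}\ge a-a^2$ and $e^{\min\{a,1\}}-1\le a+a^2$. The claim follows. ∎

All expectations below are finite, because $\Phi_u$ is bounded above and our lower bounds on its increments are integrable.

**Lemma C.2.** *Conditionally on the past, Step 1 changes $\Phi_u$ by at least $-1/T$ in expectation. It ends with $\theta$ optimal for $p$.*

*Proof.* Consider one pass, with reward $\rho$. The exit branch contributes
$$\gamma\,\frac{F_{\theta'}(u)-F_\theta(u)}{\beta\eta_u}=-(1-\gamma)\rho(u)$$
to the expected change. This cancels the term $\rho(u)$ of Lemma C.1 in the other branch.

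Optimality of $\theta'$ at each level gives $\sum_{u'}p(u')\rho(u')\le0$. By (B.3), every $u'$ satisfies
$$\eta_{u'}\rho(u')^2\le\frac{\gamma^2}{(1-\gamma)^2}\cdot\frac{8T}{\beta^2\eta}.$$
Since $\gamma\le1/2$, the expected change per pass is at least $-32\gamma^2T/(\beta^2\eta)=-\gamma/T$. The number of passes is geometric with mean $1/\gamma$, and the increments are uniformly bounded below. Summing over passes gives the first claim. The final pass leaves $p$ unchanged, which gives the second. ∎

**Lemma C.3.** *Conditionally on $f=f_t$ and on the history through Step 2, Steps 3 and 4 satisfy*
$$\mathbb E\,\Delta\Phi_u\ge\mathbb E[f(X_t)-f(u)]-\sqrt B/T-\tfrac32Q\eta H_u.$$

*Proof.* We first check that
$$\pi_k\le\eta_k\sqrt{V_k}\qquad\text{for all }k\notin\mathcal A. \tag{C.1}$$
For free slots this holds by definition. For frozen slots, note that $P\ge2/\beta\ge32J(L+1)\ge8n$. Hence
$$\eta_k^2V_k\ge\frac{\eta^2B}{2T}=\frac P{1232\,nT^2}\ge\frac1{154\,T^2}>2^{-2J},$$
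and Proposition 1(a) applies.

The number $V_k$ depends only on the level of $k$, and $c/\pi_k\le\sqrt{V_k}$ on $\mathcal A$. Together with (C.1), this gives
$$\sum_up(u)b(u)\le nc,\qquad\eta_ub(u)^2\le c. \tag{C.2}$$

Let $\bar f=\sum_l\pi_lf(x_l)$. The points $x_k$ and $x_l$ are both $\delta/4$-deep at level $\max\{H_k,H_l\}\le H_kH_l$, and $\sum_l\pi_lH_l=\bar H$. Lemmas 1 and A.1(a) therefore yield
$$\mathbb Ef(X_t)\le\bar f,\qquad\mathbb E[\hat\Delta^2\mid k,\text{tails}]\le V_k,\qquad|\bar f-f(x)|\le\sqrt{V_k}\ \text{ for }x\in\{x_k\}\cup U_{H_k}. \tag{C.3}$$

*Heads.* Suppose that $k\in\mathcal A$ is drawn and the coin shows heads, which has probability $\pi_k/2$. By (4) and (B.4), moving $m_k$ changes $\Phi_u$ by at least
$$r_k(u)\Big[\frac2{\pi_k}\langle v,m_k-u\rangle-\frac{\eta_k}{\pi_k^2}v^\top A_k^{-1}v\Big].$$
By (1) and (5), the conditional mean of $v^\top A_k^{-1}v$ is at most $80JH_k$. Also $40J\eta\le c$. By convexity, (5) and Lemma A.1(a),
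$$\langle\nabla f(x_k),m_k-u\rangle\ge f(x_k)-f(u)-\sqrt B/T.$$
So the change $\Delta_3\Phi_u$ in Step 3 satisfies
$$\mathbb E\,\Delta_3\Phi_u\ge\sum_{k\in\mathcal A}r_k(u)\Big[f(x_k)-f(u)-\frac c{\pi_k}\Big]-\frac{\sqrt B}T. \tag{C.4}$$

*Tails.* By Lemma 1 and (C.3),
$$\mathbb E\hat\rho(u)=\sum_{k\in\mathcal A}r_k(u)[\bar f-f(x_k)],\qquad\mathbb E[\eta_u\hat\rho(u)^2]\le\sum_{k\in\mathcal A}\frac{2r_k(u)^2c}{\pi_k}\le2b(u). \tag{C.5}$$
Since $\sum_k\pi_k[\bar f-f(x_k)]=0$, (C.1) and (C.3) also give
$$\mathbb E\sum_up(u)\hat\rho(u)=\sum_{k\notin\mathcal A}\pi_k[f(x_k)-\bar f]\le nc. \tag{C.6}$$

*Combining the estimates.* For $k\notin\mathcal A$, (C.3) gives $r_k(u)[\bar f-f(u)-\sqrt{V_k}]\le0$. Adding these terms to (C.4) and (C.5), we obtain
$$\mathbb E[\Delta_3\Phi_u+\hat\rho(u)]\ge\bar f-f(u)-b(u)-\sqrt B/T. \tag{C.7}$$
For the reward $\rho$ of Step 4, (C.2), (C.5) and $6Q\eta^2\le1$ imply
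$$\mathbb E[\eta_u\rho(u)^2]\le3\big[2b(u)+49c+Q^2\eta^3H_u\big]\le6b(u)+147c+\tfrac12Q\eta H_u. \tag{C.8}$$
By (C.7) and (C.8),
$$\mathbb E\big[\Delta_3\Phi_u+\rho(u)-\eta_u\rho(u)^2\big]\ge\bar f-f(u)-\sqrt B/T-147c-\tfrac32Q\eta H_u.$$
By (C.2), (C.6) and (C.8),
$$\mathbb E\sum_{u'}p(u')\big[\rho(u')+\eta_{u'}\rho(u')^2\big]\le(14n+147)c-\tfrac12Q\eta\bar H\le-147c,$$
where the last step uses $\frac12Q\eta\bar H=308nc$. Subtract the second inequality from the first. Lemma C.1 and $\mathbb Ef(X_t)\le\bar f$ complete the proof. ∎

*Proof of Theorem 1.* We first show that, when $M=\kappa=1$,
$$\mathbb E\operatorname{Reg}_x(T)\le C_1(1+h(x))\sqrt{d\Lambda^5T} \tag{C.9}$$
for a universal $C_1$. We will use that $H\mapsto\log(6dH)/H$ decreases on $[1,\infty)$.

If $T<6P$, the policy plays the origin. By Lemma A.1(c), its regret is at most $6(1+h(x))T\sqrt{\log(6d)}$. Since $T\le\sqrt{6PT}$, (C.9) follows.

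Now let $T\ge6P$. By (B.3), we always have $\Phi_u\le H_u/(\eta\beta)$. Initially,
$$\Phi_u\ge-\frac{H_u}\eta\Big[\log(2TN)+\frac1\beta\Big]-\frac2\eta.$$
So $\Phi_u$ rises by at most $PH_u/\eta$ in total. Summing Lemmas C.2 and C.3 over the rounds gives
$$\mathbb E\operatorname{Reg}_u(T)\le\frac{PH_u}\eta+\frac32Q\eta TH_u+1+\sqrt B=\frac52H_u\sqrt{PQT}+1+\sqrt B.$$

If $h(x)\le2^L$, apply Lemma A.1(b) at the smallest level $H\ge h(x)$. Since $H\le2\max\{1,h(x)\}$ and $PQ=O(d\Lambda^5)$, we get (C.9).

If $h(x)>2^L\ge T$, Lemma A.1(c) gives
$$\operatorname{Reg}_x(T)\le\operatorname{Reg}_0(T)+6h(x)\sqrt{T\log(6dT)}.$$
The origin lies in $S_1$, so (C.9) holds here too.

For general $M$ and $\kappa$, fix $H_0>0$. Replace $h$ by $h/H_0$ and $g$ by $\kappa g/H_0$, and divide the losses and feedback by $M\sqrt{H_0/\kappa}$. The new problem has $M=\kappa=1$. In the original units, (C.9) reads
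$$\mathbb E\operatorname{Reg}_x(T)\le C_1M\sqrt{\frac{d\Lambda^5T}\kappa}\Big(\sqrt{H_0}+\frac{h(x)}{\sqrt{H_0}}\Big).$$
Taking $\sqrt{H_0}=\alpha C_1M\sqrt{d\Lambda^5/\kappa}$ gives (7) with $C=C_1^2$. ∎

## D Lower bounds

*Proof of Theorem 2.* In this proof, let $n=\lfloor\min\{d,\kappa/K\}\rfloor\ge1$. Take
$$\mathcal X=\{x\in\mathbb R^n:\|x\|_1\le1\},\qquad g(x)=\operatorname{diag}\big(1/\max\{|x_i|,1/n\}\big).$$
Embed $\mathcal X$ in $\mathbb R^d$, extending $g$ by the identity.

Let $h(x)=\sum_i\varphi(x_i)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=1/\max\{|s|,1/n\}$. On $\mathbb R^n$ we have $I\preceq\nabla^2h=g\preceq nI$ at every point of $\mathcal X$. So $h$ has pointwise modulus $1$ and global modulus $1/n$. Since $|\varphi'|\le1+\log n$ on $[-1,1]$, we also have $h\le1+\log n$.

Put $\mu=\sqrt{n/(8T)}$. For each vertex $a=\pm e_i$, consider the environment with loss $-\mu\langle a,x\rangle$. At $x$, its oracle returns $-(\mu/q)a$ with probability $q=\mu^2\max\{|x_i|,1/n\}$, and $0$ otherwise. Then (1) holds with $M=1$.

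Condition on the learner's coins, and let $X_t^0$ be its actions when all feedback is zero. In environment $a=\pm e_i$, the probability of ever receiving nonzero feedback is at most
$$\varrho_a=\mu^2\sum_t\big(|X^0_{t,i}|+1/n\big).$$
Each round's regret against $a$ lies in $[0,2\mu]$. Hence the conditional expected regret is at least
$$\mu\sum_t\big(1-\langle a,X_t^0\rangle\big)-2\mu T\varrho_a.$$
Average over the $2n$ vertices. The inner products cancel, and the average of $\varrho_a$ is at most $2\mu^2T/n=1/4$. After also averaging over the coins, some $a$ has $\mathbb E\operatorname{Reg}_a(T)\ge\mu T/2=\sqrt{nT/32}$.

Finally, let $c_0=H/(1+\log n)$. Multiply $h$ by $c_0$, $g$ by $c_0/\kappa$, and the losses and feedback by $M\sqrt{c_0/\kappa}$. Then $h\le H$, the moduli are $\kappa$ and $\kappa/n\ge K$, and (1) holds with constant $M$. The regret is at least $M\sqrt{c_0nT/(32\kappa)}$. The claim follows from $\frac12\min\{d,\kappa/K\}\le n\le d$. ∎

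*Proof of Theorem 3.* Let $\mu=(2T)^{-1/3}$ and
$$g(x)=1+\mu^{-1}\max\{2-|x|/\mu,\,0\}.$$
Define $h$ by $h''=g$ and $h(0)=h'(0)=0$. Then $|h'|\le3$, so $h\le3$. Also $g\ge1/\mu$ on $[-\mu,\mu]$.

A deterministic policy's action $X_t$ is a function of past feedback, so the environment may use it when selecting $f_t$. For $a\in\{-1,1\}$, define an environment as follows.

- If $|X_t|>\mu$, set $f_t(x)=\operatorname{sign}(X_t)\,x$ and return the exact gradient.
- If $|X_t|\le\mu$, set $f_t(x)=-\mu ax$. With probability $\mu^3$ return $-a/\mu^2$, and call this an *alarm*. Otherwise return $0$.
- After the first alarm, ignore the two rules above and set all losses and feedback to zero.

In the second case the second moment is $\mu^{-1}/g(X_t)\le1$. So (1) holds with $M=1$.

The time $t^*$ of the first alarm, together with the actions up to and including that round, has the same law for both values of $a$. Average the regret against $a$ over the two environments. Each round $t\le t^*$ contributes $|X_t|>\mu$ in the first case and exactly $\mu$ in the second. Later rounds contribute nothing. Hence some $a$ satisfies
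$$\mathbb E\operatorname{Reg}_a(T)\ge\mu\,\mathbb E\min\{t^*,T\}\ge\mu T(1-\mu^3T)=2^{-4/3}T^{2/3}\ge T^{2/3}/3.\qquad∎$$
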